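# Measuring tail risk with an omitted unit-root predictor: Lower bounds and efficient estimation in extreme value regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hambuckers, Sun and Trapin (2023) select local unit-root predictors of the shape and scale of a generalized Pareto distribution and estimate their coefficients at rate $T^{-1/2}$, given that every relevant predictor is observed. We determine what remains possible when some are not. Our predictors are exogenous, and the omitted ones are independent local unit-root processes, taken to be Gaussian in the lower bounds. A finite-sample bound shows that one omission limits the minimax rate to $T^{-1/4}$. For the model without an autoregressive term, we find the exact local asymptotic minimax risk, which depends on a square root of the Fisher information averaged along the hidden path. A three-step estimator attains this risk without knowing the number or loadings of the omitted predictors. It also keeps the rate $T^{-1/2}$ in all directions orthogonal to those loadings. In this model, the selection threshold for an equation is $T^{-1/4}$ if an omitted predictor enters it, and $T^{-1/2}$ otherwise. The thresholds extend to an autoregressive scale with no active stationary predictor, where the autoregressive coefficient itself cannot be estimated consistently.

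## 1 Introduction

Extreme value regression links the tail of a loss distribution to observed covariates, and so helps to explain where tail risk comes from (Chavez-Demoulin et al., 2016). For intraday losses, the natural covariates measure liquidity and volatility, and many are highly persistent. Hambuckers, Sun and Trapin (2023), henceforth HST, let the shape and scale of a generalized Pareto distribution (GPD) depend on stationary and local unit-root predictors. They state an oracle property for an adaptive $L_1$-regularized estimator: the active predictors are selected, and their standardized coefficients are estimated at rate $T^{-1/2}$.

That theory needs a complete list of candidates. So does the LASSO theory for linear predictive regression with unit roots, in which the errors are stationary (Lee et al., 2022; Mei and Shi, 2024). Recent work on tail regression allows many more observed covariates (Sasaki et al., 2024; Chen and Zhou, 2026), but liquidity and uncertainty are measured through proxies, and a persistent driver may still be missing. A missing random walk makes regression in levels spurious (Granger and Newbold, 1974; Phillips, 1986). We ask how much of the result of HST can be retained in that case, by any procedure.

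We add unobserved random walks to their model, independent of the observed predictors and scaled in the same way, and take all predictors to be exogenous. We obtain three results.

1. One omitted Gaussian random walk reduces the information about some coefficients from order $T$ to at most order $\sqrt T$. This bound holds at every sample size and allows an autoregressive scale.
2. Without the autoregressive term, we find the exact local asymptotic minimax risk.
3. In the same model, one estimator attains this risk in the affected directions and the rate $T^{-1/2}$ in the others, without being told which are which.

For example, a persistent factor missing only from the scale leaves the rate for the shape coefficients intact. A factor missing from the shape slows that rate to $T^{-1/4}$.

The closest earlier work is on market microstructure noise. Gloter and Jacod (2001), Reiss (2011) and Bibinger et al. (2014) obtain exact bounds at rate $T^{-1/4}$ for a diffusion observed with additive Gaussian noise. We borrow their blocking and local spectral weighting. The same rate appears for hidden volatility in the lower bound of Hoffmann (2002) and in the estimation of the leverage effect (Wang and Mykland, 2014). For nonlinear models with drifting parameters, Li and Müller (2009) and Müller and Petalas (2010) treat total drifts of order $T^{-1/2}$. Here the drift is of order one, the observations are neither additive nor Gaussian, and their Fisher information depends on the hidden path. We know of no earlier exact efficiency bound for such a regression.

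Section 2 sets out the model and Section 3 gives the lower bounds. Section 4 constructs the estimator and derives the selection thresholds. Section 5 concludes, and the proofs are in the Appendix.

## 2 Extreme value regression with omitted predictors

Let $y_t$ be the excess of the loss at time $t$ over a given threshold, with $y_t=0$ if there is no exceedance. Predictors are indexed by the date of the loss they predict. The vector $x_t$ contains a constant and $p_0$ stationary predictors. The standardized unit-root predictors are
$$z_t^*=T^{-1/2}\sum_{i\le t}\epsilon_i\in\mathbb R^p,\qquad w_t^*=T^{-1/2}\sum_{i\le t}\eta_i\in\mathbb R^r .$$
The data are $(y_t,x_t,z_t^*)_{t\le T}$, so $w_t^*$ is omitted. The shape and scale satisfy
$$\log\frac{k_t}{0.5-k_t}=\gamma_1^\top x_t+\beta_1^\top z_t^*+\lambda_1^\top w_t^*,\tag{1}$$
$$\log\sigma_t=\gamma_2^\top x_t+\beta_2^\top z_t^*+\lambda_2^\top w_t^*+\rho\log\sigma_{t-1},\tag{2}$$
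with $|\rho|<1$ and $\sigma_0$ fixed. The specification of HST is the case $r=0$. All dimensions are fixed.

**Assumption M.1.** The sequences $(x_t)$, $(\epsilon_t)$ and $(\eta_t)$ are mutually independent, and each is i.i.d. The vector $x_t$ is bounded and $E[x_tx_t^\top]$ is nonsingular. The innovations $\epsilon_t$ and $\eta_t$ have mean zero, finite fourth moments, and covariance matrices $\Sigma>0$ and $I_r$.

**Assumption M.2.** Given these sequences, the $y_t$ are independent. With a fixed probability $\tau\in(0,1]$, $y_t$ has distribution function $1-(1+k_ty/\sigma_t)^{-1/k_t}$. Otherwise $y_t=0$.

**Assumption M.3.** The $2\times r$ matrix with rows $\lambda_1^\top,\lambda_2^\top$ has rank $r\in\{0,1,2\}$.

**Assumption M.4.** The innovations $\eta_t$ are Gaussian.

**Remark.** Assumption M.3 is a normalization, since any number of omitted predictors acts through at most two linear combinations. Assumption M.4 is used only for lower bounds. Independence of $\eta_t$ and $\epsilon_t$ serves to identify the coefficients. If the two were jointly Gaussian and correlated, the projection of $w_t^*$ on $z_t^*$ would be absorbed into $\beta_1$ and $\beta_2$.

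### 2.1 State form of the model

When $\rho=0$, the model is a GPD regression on $x_t$ with drifting intercepts. Put $d=2p_0+2$ and $o_t=(x_t,y_t)$. For $\theta\in\mathbb R^d$, let $f(\cdot\,;\theta)$ be the density of $o_t$ when the right sides of (1) and (2) are the inner products of $x_t$ with the two halves of $\theta$. Write $k(\theta,x)$ for the corresponding shape and $\psi=\partial_\theta\log f$ for the score.

Given the random walks, the $o_t$ are independent with densities $f(\cdot\,;\theta_t)$, where
$$\theta_t=\gamma+Bz_t^*+\Lambda w_t^*.\tag{3}$$
Here $\gamma$ stacks $\gamma_1$ and $\gamma_2$. The $d\times p$ matrix $B$ has rows $\beta_1^\top,\beta_2^\top$ at the two intercept positions and zeros elsewhere. The matrix $\Lambda$ is formed likewise from $\lambda_1,\lambda_2$. With $\dot k=k(1-2k)$, the Fisher information of one observation is
$$\mathcal I(\theta)=\tau E\big[\Gamma(k(\theta,x_t))\otimes x_tx_t^\top\big],\qquad \Gamma(k)=\frac1{(1+k)(1+2k)}\begin{pmatrix}2\dot k^2&\dot k\\ \dot k&1+k\end{pmatrix}.\tag{4}$$
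We write $|\cdot|$ for Euclidean and Frobenius norms, and $\Rightarrow$ for convergence in distribution.

## 3 Lower bounds

### 3.1 A finite-sample bound

The first bound applies to the full model (1)–(2), whatever the size of its coefficients.

**Theorem 1 (Finite-sample bound).** *Let Assumptions M.1–M.4 hold with $r=1$, and let $\Sigma_{11}=1$. Let $P_h$ be the law of the data when the coefficients $(\beta_{1,1},\beta_{2,1})$ of the first unit-root predictor are shifted by $h(\lambda_1,\lambda_2)$, all other parameters being known. Put*
$$\kappa=\frac{|\lambda_1|}7+\frac{|\lambda_2|}{1-|\rho|},\qquad \bar J=1+\frac\kappa2\sqrt{\tau T}.$$
*For every $T$, the two error probabilities of any test of $P_0$ against $P_h$ sum to at least $1-|h|\sqrt{\bar J}/2$. Moreover, for every $c>0$,*
$$\inf_{\hat h}\sup_{|h|\le c}E_h(\hat h-h)^2\ge\frac1{\bar J+\pi^2/c^2}.$$

*Proof.* See Appendix A.2.

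**Remark.** Coefficient vectors at distance $|\Lambda|\bar J^{-1/2}$ cannot be reliably distinguished. For fixed $\Lambda$ and $\rho$, this distance is of order $T^{-1/4}$. Uniform estimation at rate $T^{-1/2}$ requires $|\Lambda|=O(T^{-1/2})$.

The bound also limits attribution to shape or scale. If $h=o(T^{-1/4})$, a predictor with shape coefficient $h\lambda_1$ and no scale effect is asymptotically indistinguishable from one with scale coefficient $-h\lambda_2$ and no shape effect.

For a numerical example, take $\tau T=16{,}000$, roughly the number of in-sample exceedances implied by the empirical design of HST. Let $\lambda_2=0$ and $\lambda_1=0.6$, the size of the active unit-root coefficient in their simulations. The minimax root mean squared error for $\beta_{1,1}\in\mathbb R$ then exceeds $0.23$. Reducing it to $0.1$ requires more than forty times as much data.

### 3.2 The asymptotic minimax bound

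Let $\rho=0$, and fix $\gamma$, $\Lambda$ and a coefficient matrix $B_0$. Let $W_z$ and $W_w$ be independent Brownian motions with covariances $\Sigma$ and $I_r$. Define
$$\theta(u)=\gamma+B_0W_z(u)+\Lambda W_w(u),\qquad S(\theta)=\Lambda^\top\mathcal I(\theta)\Lambda,$$
$$G=\frac12\int_0^1S(\theta(u))^{1/2}\,du,\qquad V=\Sigma^{-1}\otimes\Lambda G^{-1}\Lambda^\top,\tag{5}$$
with $V=0$ if $r=0$. Throughout, $\xi$ denotes a standard normal vector independent of $(W_z,W_w)$.

**Theorem 2 (Local asymptotic minimax bound).** *Let Assumptions M.1–M.4 hold with $\rho=0$ and $r\ge1$. For every $a\in\mathbb R^{dp}$ and every bounded, continuous, nondecreasing $L:[0,\infty)\to[0,\infty)$,*
$$\lim_{c\to\infty}\liminf_{T\to\infty}\ \inf_{\hat a}\ \sup_{|B-B_0|\le cT^{-1/4}}E_B\,L\big(T^{1/4}|\hat a-a^\top\operatorname{vec}B|\big)\ \ge\ E\,L\big(|a^\top V^{1/2}\xi|\big).$$
*The supremum is over matrices of the form in (3), and the estimators may use every parameter other than $B$.*

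*Proof.* See Appendix A.2.

**Remark.** With one omitted predictor and no stationary predictors, put $\lambda=(\lambda_1,\lambda_2)^\top$ and let $k(u)$ be the limiting shape path. The variance that (5) assigns to an estimator of $\beta_{i,j}$ is
$$\frac{2\lambda_i^2\,(\Sigma^{-1})_{jj}}{\sqrt{\tau T}\int_0^1\{\lambda^\top\Gamma(k(u))\lambda\}^{1/2}du}.$$
The square root comes from a trade-off between frequencies. Slow movements of $z_t^*$ are masked by $w_t^*$, while fast ones are lost in the GPD noise. Of order $\sqrt T$ frequencies remain, each carrying a bounded amount of information.

## 4 Efficient estimation and variable selection

### 4.1 Three-step estimator

Set $\ell=\lceil\sqrt T\log T\rceil$, $n=\lfloor T/\ell\rfloor$, $t_b=b\ell$ and $\delta=T^{-2/9}$. Block $b$ consists of the dates $t_b+1,\dots,t_b+\ell$. For $1\le j<\ell$ and any sequence $v=(v_t)$, define
$$c_j(i)=\sqrt{\tfrac2\ell}\cos\frac{\pi j(i-1/2)}\ell,\qquad \omega_j=2\sqrt T\sin\frac{\pi j}{2\ell},\qquad \mathcal C_{bj}v=\omega_j\sum_{i=1}^\ell c_j(i)\,v_{t_b+i}.$$
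Let $F_\theta(y\mid x)$ be the conditional distribution function under $f(\cdot\,;\theta)$. Let $\|\cdot\|$ be the $L^2$ norm for functions of $(x,y)$ under the standard Gaussian measure.

**Step 1 (Pilot estimates).** For $b=1,\dots,n$, with sums over block $b-1$, put
$$D_b(\theta)=\Big\|\frac1\ell\sum_t\mathbf 1\{x_t\le x\}\big(\mathbf 1\{y_t\le y\}-F_\theta(y\mid x_t)\big)\Big\|,$$
$$\hat{\mathcal I}_b(\theta)=\frac1\ell\sum_t\mathbf 1\{y_t>0\}\,\Gamma(k(\theta,x_t))\otimes x_tx_t^\top .$$
Let $\hat\theta_b$ be a point of least norm in $\{D_b\le\delta\}$, or zero if this set is empty.

Put $N=\lfloor1/\delta\rfloor$ and $q=\lfloor(n-1)/N\rfloor$. Along $b=1,1+q,\dots,1+Nq$, regress the increments of $\hat\theta_b$ on those of $z^*_{t_b}$ by least squares. Round the coefficient matrix and the sum of outer products of the residuals to multiples of $T^{-1/9}$. Call the first $\tilde B$, and call the positive semidefinite part of the second $\tilde Q$.

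**Step 2 (Weighted spectral regression).** For $t$ in block $b$, $1\le b<n$, put
$$\tilde\theta_t=\hat\theta_b+\tilde B(z_t^*-z_{t_b}^*),\qquad Y_t=\hat{\mathcal I}_b(\tilde\theta_t)^{-1}\psi(o_t;\tilde\theta_t).$$
Let $\zeta_{bj}=\mathcal C_{bj}z^*$ and $\hat K_{bj}=\{\tilde Q+\omega_j^2\hat{\mathcal I}_b(\hat\theta_b)^{-1}\}^{-1}$. Define
$$\hat J=\sum_{b,j}\zeta_{bj}\zeta_{bj}^\top\otimes\hat K_{bj},\qquad \operatorname{vec}B^{\rm gls}=\operatorname{vec}\tilde B+\hat J^{-1}\sum_{b,j}\zeta_{bj}\otimes\hat K_{bj}\,\mathcal C_{bj}Y.\tag{6}$$

**Step 3 (Unaffected directions).** Put $m=\lceil\sqrt T\rceil$. For $t$ in block $b$, $2\le b<n$, let
$$\theta_t^\dagger=\frac1m\sum_{i=1}^m(\tilde\theta_{t-i}+Y_{t-i}),\qquad X_t=\theta_t^\dagger+\hat{\mathcal I}_b(\theta_t^\dagger)^{-1}\psi(o_t;\theta_t^\dagger).$$
Split these dates into $p+d+1$ consecutive intervals of equal length, up to rounding. Let the columns of $\mathbf X$ and $\mathbf Z$ be the successive differences of the interval averages of $X_t$ and $z_t^*$. Put $B^{\rm ols}=\mathbf X\mathbf Z^\top(\mathbf Z\mathbf Z^\top)^{-1}$. Let $\hat\Pi$ project onto the left singular vectors of $\mathbf X-B^{\rm ols}\mathbf Z$ whose singular values exceed $T^{-1/4}$. The estimator is
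$$\hat B=\hat\Pi B^{\rm gls}+(I-\hat\Pi)B^{\rm ols}.$$

We set $\hat B=0$ if a required inverse does not exist. The procedure uses no knowledge of $r$, $\Lambda$, $\gamma$, $\Sigma$ or $\tau$. The rounding in Step 1 is Le Cam's discretization device. The averaging of local estimates in Step 3 is in the spirit of Jacod and Rosenbaum (2013).

**Theorem 3 (Efficiency and adaptation).** *Let Assumptions M.1–M.3 hold with $\rho=0$. Fix $\gamma$ and $\Lambda$, and let $B=B_T\to B_0$. Then:*

*(a)* $\big(T^{1/4}\operatorname{vec}(\hat B-B),\ \sqrt T\hat J^{-1}\big)\Rightarrow\big(V^{1/2}\xi,\ V\big)$.

*(b)* $a^\top(\hat B-B)=O_p(T^{-1/2})$ *for every $a\in\mathbb R^d$ with $a^\top\Lambda=0$. In particular, $\hat B-B=O_p(T^{-1/2})$ if nothing is omitted.*

*Proof.* See Appendix A.3.

Part (a) holds along every sequence $B_T\to B_0$, so the bound in Theorem 2 is attained. If $\lambda_i\ne0$, it also shows that the $t$-statistics for $\beta_i$ computed from $\hat J^{-1}$ are asymptotically standard normal.

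### 4.2 Variable selection

The next result carries the rates over to a class of autoregressive models.

**Proposition 1 (The autoregressive term).** *Let Assumptions M.1–M.3 hold, and suppose no stationary predictor is active in (2). Fix $\rho\in(-1,1)$. Along any bounded sequence of coefficients, the laws of the data are mutually contiguous with those obtained by deleting the autoregressive term and dividing $(\gamma_2,\beta_2,\lambda_2)$ by $1-\rho$.*

*Proof.* See Appendix A.4.

In this class, the rates of Theorem 3 therefore hold for $\beta_1$ and the long-run coefficients $\beta_2/(1-\rho)$, with the loadings rescaled accordingly. On the other hand, no procedure consistently estimates or selects $\rho$ throughout the class, even when nothing is omitted and unit-root predictors are active. This is weak identification in the sense of Andrews and Cheng (2012). The results of HST, which impose nondegeneracy conditions on the Hessian, cannot be extended to this class.

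**Corollary 1 (Selection thresholds).** *Let Assumptions M.1–M.4 hold. Suppose that $\rho=0$ or that no stationary predictor is active in (2). Fix $\gamma$, $\Lambda$, $\rho$ and $i\in\{1,2\}$, and let $0<\beta_{\min}\to0$. Consider all $(\beta_1,\beta_2)$ in a fixed ball around zero for which every nonzero entry of $\beta_i$ has modulus at least $\beta_{\min}$. The support of $\beta_i$ can be recovered with probability tending to one, uniformly over this set, if and only if*
$$\begin{cases}T^{1/4}\beta_{\min}\to\infty,&\text{when }\lambda_i\ne0,\\ T^{1/2}\beta_{\min}\to\infty,&\text{when }\lambda_i=0.\end{cases}$$
*In both cases it suffices to threshold $\hat B$ at $\beta_{\min}/4$.*

*Proof.* See Appendix A.4.

## 5 Conclusion

The rate $T^{-1/2}$ in extreme value regression with local unit-root predictors depends on the list of persistent predictors being complete. Without an autoregressive term, an independent omitted Gaussian random walk slows the optimal rate to $T^{-1/4}$ along its loading vector and leaves the orthogonal directions at $T^{-1/2}$. Formula (5) gives the exact cost in the affected directions.

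Three questions remain. When an autoregressive term and active stationary scale predictors occur together, we have the lower bound of Theorem 1 but no matching estimator. We have not determined the optimal constant in the $T^{-1/2}$ directions. Finally, our results do not cover predictors that respond to past losses.

## Appendix A: Proofs

### A.1 Preliminaries

By "the paths" we mean the whole sequences $(\epsilon_t)$ and $(\eta_t)$. Put
$$\mathcal F_b=\sigma(\epsilon_t,\eta_t,o_t:t\le t_b),\quad \mathcal I_b=\mathcal I(\theta_{t_b}),\quad S_b=S(\theta_{t_b}),\quad \nu_t=\mathcal I(\theta_t)^{-1/2}\psi(o_t;\theta_t).$$
When $\rho=0$, given the paths, the $\nu_t$ are independent with mean zero and identity covariance.

Since $\max_t|\theta_t|=O_p(1)$, asymptotic arguments may be made on the event $\max_t|\theta_t|\le M$. Constants $C$ may depend on $M$. We repeatedly use Lenglart's inequality: a sum of martingale differences is $O_p(a_T)$ if the sum of their conditional second moments is $O_p(a_T^2)$.

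**Lemma 1.** *On compact sets of parameters, the derivatives of $\log f$ of each order have an envelope with uniformly bounded moments of all orders. The functions $(\theta,\theta')\mapsto E_\theta\psi(o;\theta')$ and $\mathcal I$ are smooth, and $\mathcal I$ is positive definite. On such sets, the joint distribution function $F_\theta$ of $o$ satisfies*
$$C^{-1}|\theta-\theta'|\le\|F_\theta-F_{\theta'}\|\le C|\theta-\theta'|.$$

*Proof.* Given an exceedance, $v=\log y$ has log-density
$$v-\log\sigma-(1+1/k)\log(1+ke^v/\sigma).\tag{7}$$
Because $x$ is bounded, $\log\sigma$ and $1/k$ are bounded on compact parameter sets. Each parameter derivative of (7) is then at most $C(1+|v|)$, and the density is at most $Ce^{-|v|}$. This gives the envelopes and justifies differentiation under the integral. Positive definiteness follows from (4) and M.1.

The map $\theta\mapsto F_\theta$ is continuously differentiable. It is injective because the GPD identifies $(k,\sigma)$ and $E[xx^\top]>0$. If its derivative vanishes in a direction $a$, then $a^\top\psi=0$ almost surely, so $a=0$. Compactness gives the two inequalities. ∎

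**Lemma 2.** *The maximum of $|z_t^*-z_{t'}^*|+|w_t^*-w_{t'}^*|$ over $t,t'\le2T$ with $|t-t'|\le\ell$ is $o_p(\delta)$.*

*Proof.* With probability tending to one, all innovations up to time $2T$ are at most $T^{1/4}$ in norm. Truncation at that level changes their means by $O(T^{-3/4})$. Fix $c>0$. By Bernstein's inequality, a sum of at most $\ell$ truncated innovations exceeds $c\delta\sqrt T=cT^{5/18}$ with probability at most $C\exp(-T^{1/36}/C)$. Take a union bound. ∎

Put $c_0(i)=\ell^{-1/2}$, $\omega_0=0$ and $s_j(i)=\sqrt{2/\ell}\sin(\pi ji/\ell)$. On $\{1,\dots,\ell\}$, the family $(c_j)_{0\le j<\ell}$ is an orthonormal basis and $(s_j)_{1\le j<\ell}$ is orthonormal. Also,
$$s_j(0)=s_j(\ell)=0,\qquad \omega_jc_j(i)=\sqrt T\{s_j(i)-s_j(i-1)\}.\tag{8}$$
We have $\omega_j\ge2j\sqrt T/\ell$ for all $j$, and $\omega_j\sim\pi j\sqrt T/\ell$ for $j=o(\ell)$. Since $\sqrt T/\ell\to0$, dominated convergence of Riemann sums gives
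$$\frac{\sqrt T}\ell\sum_jS(S+\omega_j^2I)^{-1}\to\frac1\pi\int_0^\infty S(S+\omega^2I)^{-1}d\omega=\frac12S^{1/2}.\tag{9}$$
This holds uniformly on compact sets of positive definite $S$, with or without the term $j=0$.

**Lemma 3.** *Let $\rho=0$, $B\to B_0$ and $\chi_t=(\eta_t^\top,\nu_t^\top)^\top$. Let $U_b=\sum_{t,t'}a_{btt'}(\epsilon_t\otimes\chi_{t'})$, where $t,t'$ range over block $b$ and the matrices $a_{btt'}$ are $\mathcal F_b$-measurable. Suppose $\operatorname{Cov}(U_b\mid\mathcal F_b)=\Omega_T(\theta_{t_b})/n$, where $\Omega_T$ and $\Omega$ are continuous and positive definite and $\Omega_T\to\Omega$ locally uniformly. Then, jointly with $\theta_{\lfloor Tu\rfloor}\Rightarrow\theta(u)$,*
$$\sum_bU_b\Rightarrow\Big(\int_0^1\Omega(\theta(u))\,du\Big)^{1/2}\xi .$$

*Proof.* Replace $\nu_t$ by an independent standard normal vector whenever $|\theta_t|>M$. This leaves the conditional covariances unchanged and makes the conditional fourth moments of $\nu_t$ bounded. It changes nothing on $\{\max_t|\theta_t|\le M\}$, so it suffices to treat the modified array.

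The variables $\tilde U_b=\Omega_T(\theta_{t_b})^{-1/2}U_b$ are martingale differences with conditional covariance $I/n$. The squared norms of their coefficients sum to $O(1/n)$. Apply the fourth-moment inequality for independent sums to the $\nu$ and $\eta$ parts separately, and then to $\epsilon$. This gives $E|\tilde U_b|^4=O(n^{-2})$.

Each $\tilde U_b$ is conditionally uncorrelated with the block increments of $z^*$ and $w^*$. Indeed, $\epsilon$ and $\eta$ are independent and centred, and $\nu$ is centred given both. By the martingale functional central limit theorem, the partial sums of $\tilde U_b$ converge jointly with $(z^*,w^*)$ to a standard Brownian motion $W$ independent of $(W_z,W_w)$.

These partial sums are martingales with bounded expected quadratic variation. Theorem 2.2 of Kurtz and Protter (1991) therefore gives $\sum_bU_b\Rightarrow\int_0^1\Omega(\theta(u))^{1/2}dW(u)$ jointly with the paths. This limit has the stated law. ∎

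### A.2 Lower bounds – Proofs

Both proofs reveal a shifted version of the omitted path, which makes the likelihood explicit. The shift absorbs the slow movements of the observed predictors.

Fix a block $b$, a positive definite $r\times r$ matrix $S$ and an $r\times p$ matrix $H$. Put $\bar\epsilon_j=\sum_ic_j(i)\epsilon_{t_b+i}$ and
$$e_{t_b+i}=\sum_{j\ge1}s_j(i)\,\omega_j(S+\omega_j^2I)^{-1}H\bar\epsilon_j,\qquad g_t=H\epsilon_t-\sqrt T(e_t-e_{t-1}).\tag{10}$$
The sequence $e$ vanishes at $t_b$ and $t_{b+1}$. By (8), the $j$th cosine coefficient of $g$ is $S(S+\omega_j^2I)^{-1}H\bar\epsilon_j$. Parseval's identity gives, for sums over the block,
$$\sum_t\big(|g_t|^2+e_t^\top Se_t\big)=\sum_{j\ge0}\bar\epsilon_j^\top H^\top S(S+\omega_j^2I)^{-1}H\bar\epsilon_j.\tag{11}$$
This identity holds for any block length.

#### Proof of Theorem 1

Apply (10) to the first unit-root predictor, with a single block of length $T$, $H=1$ and $S=\tau\kappa^2$. Under $P_h$, add to the data the path
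$$\tilde w_t=w_t^*+h(z_{1,t}^*-e_t).$$
The original law is a marginal of the enlarged one, so it suffices to prove the bounds for the enlarged family.

Given the observed predictors, the innovations $\sqrt T(\tilde w_t-\tilde w_{t-1})$ are independent $N(hg_t,1)$ variables. Moreover, $w_t^*+hz_{1,t}^*=\tilde w_t+he_t$. Given $\tilde w$ as well, the left sides of (1) and (2) are therefore affine in $h$, with slope vector
$$v_t=\Big(\lambda_1e_t,\ \lambda_2\sum_{i=0}^{t-1}\rho^ie_{t-i}\Big)^\top.$$
The Fisher information for $h$ in the enlarged family is
$$E\sum_tg_t^2+\tau E\sum_tv_t^\top\Gamma(k_t)v_t.$$

We have $\Gamma_{22}\le1$. Since $(1+k)(1+2k)\ge2\sqrt{3k}$, we also have $\Gamma_{11}\le k^{3/2}(1-2k)^2/\sqrt3$. This expression is largest at $k=3/14$, where it is less than $1/49$. The triangle inequality and Young's convolution inequality now give $\sum_tv_t^\top\Gamma(k_t)v_t\le\kappa^2\sum_te_t^2$.

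By (11) and $E\bar\epsilon_j^2=1$, the information is at most
$$\sum_{j=0}^{T-1}\frac S{S+4T\sin^2(\pi j/2T)}\le1+\int_0^T\frac{S\,du}{S+4T\sin^2(\pi u/2T)}=1+T\sqrt{\frac S{S+4T}}\le\bar J,$$
for every $h$.

By Cauchy–Schwarz, the $h$-derivative of the enlarged density has $L^1$ norm at most $\sqrt{\bar J}$. The total variation distance between the laws at $0$ and $h$ is thus at most $|h|\sqrt{\bar J}/2$, which proves the testing bound.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by the inverse of the sum of the average Fisher information and the information of the prior. The prior $c^{-1}\cos^2(\pi h/2c)$ on $[-c,c]$ has information $\pi^2/c^2$. This proves the estimation bound. ∎

#### Proof of Theorem 2

We use the following form of the minimax theorem for locally asymptotically mixed normal families (Jeganathan, 1983; Le Cam and Yang, 2000, Chapter 6). Suppose that, under $P_{T,0}$ and for each $h$,
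$$\log\frac{dP_{T,h}}{dP_{T,0}}=h^\top\Delta_T-\tfrac12h^\top\mathcal J_Th+o_p(1),\qquad(\Delta_T,\mathcal J_T)\Rightarrow(\mathcal J^{1/2}\xi,\mathcal J),\tag{12}$$
with $\mathcal J>0$ independent of $\xi$. Then $P_{T,h}$ and $P_{T,0}$ are mutually contiguous. The local asymptotic minimax risk for a linear functional $a^\top h$, under the loss $L(|\cdot|)$, is at least $E\,L(|a^\top\mathcal J^{-1/2}\xi|)$.

Extend the sample to $(n+1)\ell$ observations, which can only reduce the minimax risk. Consider the submodel $B=B_0+T^{-1/4}\Lambda H$, with $h=\operatorname{vec}H$. Apply (10) in each block with $S=S_b$, and reveal
$$\tilde w_t=w_t^*+T^{-1/4}(Hz_t^*-e_t).$$
Then $\theta_t=\theta_t^0+a_t$, where
$$\theta_t^0=\gamma+B_0z_t^*+\Lambda\tilde w_t,\qquad a_t=T^{-1/4}\Lambda e_t.$$

Since $e_{t_b}=0$, we have $S_b=S(\theta^0_{t_b})$. Given $z^*$, the shifts $g_t$ in block $b$ are thus functions of $H$ and the revealed path up to $t_b$. The innovations of $\tilde w$ are $\eta_t+T^{-1/4}g_t$. Evaluated under $H=0$, the log-likelihood ratio of the enlarged experiment is therefore
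$$T^{-1/4}\sum_tg_t^\top\eta_t-\frac1{2\sqrt T}\sum_t|g_t|^2+\sum_t\log\frac{f(o_t;\theta_t+a_t)}{f(o_t;\theta_t)}.\tag{13}$$

Let $q_b$ be $T^{-1/2}$ times the quantity (11) for block $b$. Then $E[q_b\mid\mathcal F_b]=h^\top\Omega_T(\theta_{t_b})h/n$, where by (9)
$$\Omega_T(\theta)=\frac n{\sqrt T}\,\Sigma\otimes\sum_{j\ge0}S(\theta)\{S(\theta)+\omega_j^2I\}^{-1}\to\Sigma\otimes\tfrac12S(\theta)^{1/2}.$$
Each $q_b$ is a nonnegative quadratic form in innovations with finite fourth moments. Hence $E[q_b^2\mid\mathcal F_b]\le C/n^2$ when $|\theta_{t_b}|\le M$. With $\mathcal J_T=n^{-1}\sum_b\Omega_T(\theta_{t_b})$, it follows that
$$\sum_bq_b=h^\top\mathcal J_Th+o_p(1),\qquad\max_bq_b=o_p(1).$$

The sum of $a_t^\top\mathcal I_ba_t$ over block $b$ is at most $q_b$. Thus $\sum_t|a_t|^2=O_p(1)$ and $\max_t|a_t|=o_p(1)$.

Expand the last sum in (13) conditionally on the paths. By Lemma 1, its quadratic term has conditional variance at most $C\sum_t|a_t|^4$, and its remainder is $O_p(\sum_t|a_t|^3)$. Both tend to zero. By Lemma 2 we may also replace $\mathcal I(\theta_t)$ by $\mathcal I_b$ within block $b$. The sum then equals
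$$\sum_ta_t^\top\mathcal I_b^{1/2}\nu_t-\tfrac12\sum_ta_t^\top\mathcal I_ba_t+o_p(1).$$
So (13) equals $h^\top\sum_bU_b-\frac12\sum_bq_b+o_p(1)$, where
$$h^\top U_b=T^{-1/4}\sum_{t\in\text{block }b}\big(g_t^\top\eta_t+e_t^\top\Lambda^\top\mathcal I_b^{1/2}\nu_t\big).$$
The conditional variance of $h^\top U_b$ is $E[q_b\mid\mathcal F_b]$. Lemma 3 gives (12) with $\mathcal J=\Sigma\otimes G$.

Finally, $T^{1/4}\operatorname{vec}(B-B_0)=(I_p\otimes\Lambda)h$, and $(I_p\otimes\Lambda)\mathcal J^{-1}(I_p\otimes\Lambda)^\top=V$. ∎

### A.3 Three-step estimator – Proofs

Put $Q=\Lambda\Lambda^\top$. Let $\varepsilon_b$ be the $C^1$ norm of $\hat{\mathcal I}_b-\mathcal I$ on $\{|\theta|\le M+1\}$.

**Lemma 4.** *Under the assumptions of Theorem 3, $E\varepsilon_b^2\le C/\ell$. On $\{\max_t|\theta_t|\le M\}$, outside an event of vanishing probability,*
$$\max_b\varepsilon_b\le\delta,\qquad\max_b|\hat\theta_b-\theta_{t_b}|\le C\delta.$$
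*Moreover, $|\tilde B-B|+|\tilde Q-Q|=O_p(T^{-1/9})$.*

*Proof.* Given the paths, the summands defining $D_b$ and $\hat{\mathcal I}_b$ are independent. Their $\theta$-derivatives of each order are bounded on the ball. They are therefore bounded elements of Sobolev Hilbert spaces whose norms dominate the $C^1$ norm.

A centred average of $\ell$ such elements has mean squared norm at most $C/\ell$. By the bounded differences inequality, its $C^1$ norm exceeds $\delta/2$ with probability at most $Ce^{-\ell\delta^2/C}$. Since $\ell\delta^2\ge T^{1/18}$, a union bound covers all blocks. This proves the claims on $\varepsilon_b$.

Together with Lemmas 1 and 2, it also gives
$$\big|D_b(\theta)-\|F_{\theta_{t_b}}-F_\theta\|\big|\le\delta\qquad\text{for all }b\text{ and }|\theta|\le M.$$
Thus $D_b(\theta_{t_b})\le\delta$, and the least-norm rule ensures $|\hat\theta_b|\le M$. It follows that $\|F_{\theta_{t_b}}-F_{\hat\theta_b}\|\le2\delta$. Lemma 1 then bounds $|\hat\theta_b-\theta_{t_b}|$.

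The $N$ increments in Step 1 cover a fraction $1-O(N\ell/T)$ of the sample. The sum of the outer products of the increments of $(z^*,w^*)$ is therefore $\operatorname{diag}(\Sigma,I_r)+O_p(N^{-1/2})$. The pilot errors form a matrix of norm $O_p(\delta\sqrt N)$. Both errors are $O_p(T^{-1/9})$, and the last claim follows from the least squares formulas. ∎

#### Proof of Theorem 3

By Lemma 4 and the rounding, $(\tilde B,\tilde Q)$ lies, with probability arbitrarily close to one, in a deterministic set of bounded cardinality within $O(T^{-1/9})$ of $(B,Q)$. The leading terms below do not depend on $(\tilde B,\tilde Q)$. By a union bound, we may therefore treat this pair as a deterministic sequence. We work on the events provided by Lemmas 2 and 4.

*Weights.* Put $K_{bj}=(Q+\omega_j^2\mathcal I_b^{-1})^{-1}$. For large $T$, $\omega_j\ge j/\log T$. The resolvent identity gives
$$|K_{bj}|+|\hat K_{bj}|\le\frac C{\omega_j^2},\qquad|\hat K_{bj}-K_{bj}|\le\frac{CT^{-1/9}\log^2T}{\omega_j^2},\qquad\sum_j\frac1{\omega_j^2}\le C\log^2T.\tag{14}$$
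By (8) and summation by parts, $\zeta_{bj}=-\sum_{i<\ell}s_j(i)\epsilon_{t_b+i+1}$. Given $\mathcal F_b$, these vectors are centred, uncorrelated across $j$, and have covariance $\Sigma$. The same holds for $\mathcal C_{bj}w^*$, with covariance $I_r$.

For any sequence $v$, write
$$\Phi(v)=T^{-1/4}\sum_{b,j}\zeta_{bj}\otimes\hat K_{bj}\mathcal C_{bj}v=\sum_tA_tv_t.$$
Parseval's identity and (14) give
$$\sum_t|A_t|^2=T^{-1/2}\sum_{b,j}\omega_j^2|\zeta_{bj}|^2|\hat K_{bj}|^2=O_p(\log T).\tag{15}$$

*Linearization.* Define $\mu_b(\theta,v)=\hat{\mathcal I}_b(\theta)^{-1}E_{\theta+v}\psi(o;\theta)-v$. The smooth function $E_{\theta+v}\psi(o;\theta)$ vanishes at $v=0$ and has derivative $\mathcal I(\theta)$ there. For $|\theta|\le M+1$ and $|v|\le1$, Taylor's theorem gives
$$|\mu_b|+|\partial_\theta\mu_b|\le C(\varepsilon_b+|v|)|v|,\qquad|\partial_v\mu_b|\le C(\varepsilon_b+|v|).\tag{16}$$

For $t$ in block $b$, put
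$$v_t^0=\theta_{t_b}-\hat\theta_b+\Lambda(w_t^*-w_{t_b}^*),\qquad v_t=\theta_t-\tilde\theta_t=v_t^0+(B-\tilde B)(z_t^*-z_{t_b}^*).$$
Then $|v_t^0|+|\tilde\theta_t-\hat\theta_b|\le C\delta$ and $|v_t-v_t^0|\le C\delta^{3/2}$.

Let $\mathcal G_t$ be generated by the paths and $o_1,\dots,o_t$. We have $E[Y_t\mid\mathcal G_{t-1}]=v_t+\mu_b(\tilde\theta_t,v_t)$. Hence
$$Y_t=v_t+\mathcal I_b^{-1/2}\nu_t+r_{1t}+r_{2t}+r_{3t},$$
with the following three remainders.

1. Let $r_{1t}=Y_t-E[Y_t\mid\mathcal G_{t-1}]-\mathcal I_b^{-1/2}\nu_t$. This is a $\mathcal G_t$-martingale difference, and its conditional second moment is $O(\delta^2)$ by Lemma 1. Since $A_t$ is predictable, (15) gives $\Phi(r_1)=O_p(\delta\sqrt{\log T})$.

2. Let $r_{2t}=\mu_b(\hat\theta_b,v_t^0)$, which is $O(\delta^2)$. It is determined by $\mathcal F_b$ and $\eta$, and is therefore independent of the $\epsilon_t$ in block $b$. The block contributions to $\Phi(r_2)$ are martingale differences for the filtration $\mathcal F_b\vee\sigma(\eta)$. By Parseval's identity and (14), their conditional second moments sum to at most
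$$CT^{-1/2}\log^2T\sum_t|r_{2t}|^2\le CT^{1/2}\delta^4\log^2T\to0.$$

3. Let $r_{3t}=\mu_b(\tilde\theta_t,v_t)-r_{2t}$, which is $O(\delta^{5/2})$ by (16). Cauchy–Schwarz and (15) give
$$\Phi(r_3)=O_p\big(\delta^{5/2}\sqrt{T\log T}\big)=O_p\big(T^{-1/18}\sqrt{\log T}\big).$$

The transform $\mathcal C_{bj}$ annihilates constants, so $\mathcal C_{bj}v=(B-\tilde B)\zeta_{bj}+\Lambda\mathcal C_{bj}w^*$. Put
$$R_{bj}=\Lambda\mathcal C_{bj}w^*+\mathcal I_b^{-1/2}\mathcal C_{bj}\nu.$$
Given $\mathcal F_b$ and $\epsilon$, these vectors are centred and uncorrelated across $j$, with covariance $K_{bj}^{-1}$. By (14), the martingale $T^{-1/4}\sum_{b,j}\zeta_{bj}\otimes(\hat K_{bj}-K_{bj})R_{bj}$ has conditional second moments summing to $O(T^{-2/9}\log^8T)$. Substitution in (6) now yields
$$T^{1/4}\operatorname{vec}(B^{\rm gls}-B)=\sqrt T\hat J^{-1}\{\Psi+o_p(1)\},\qquad\Psi=T^{-1/4}\sum_{b,j}\zeta_{bj}\otimes K_{bj}R_{bj}.\tag{17}$$

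*Limit of Step 2.* Put $G_T=T^{-1/2}\sum_{b,j}K_{bj}$. Each entry of $\sum_j\zeta_{bj}\zeta_{bj}^\top\otimes K_{bj}$ is a quadratic form in the block's innovations. Its conditional variance is at most $C\sum_j|K_{bj}|^2\le C\log^4T$. With (14), this gives
$$T^{-1/2}\hat J=\Sigma\otimes G_T+o_p(1).$$
The conditional covariances of the block contributions to $\Psi$ sum to $\Sigma\otimes G_T$. Since $|G_T|\le C\log T$, we have $\Psi=O_p(\sqrt{\log T})$.

Let the columns of $\Lambda_\perp$ be an orthonormal basis of the orthogonal complement of the range of $\Lambda$. Direct multiplication verifies
$$\Lambda^\top K_{bj}=(S_b+\omega_j^2I)^{-1}\Lambda^\top\mathcal I_b.$$
By (9), it follows that $\Lambda^\top G_T\Lambda\Rightarrow G$ and $\Lambda^\top G_T\Lambda_\perp=O_p(1)$.

For a unit vector $a$ with $a^\top\Lambda=0$, Cauchy–Schwarz gives $a^\top K_{b1}a\ge(a^\top K_{b1}^{-1}a)^{-1}\ge\omega_1^{-2}/C$. Hence $\Lambda_\perp^\top G_T\Lambda_\perp\ge C^{-1}(\log T)I$.

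Invert $T^{-1/2}\hat J$ by blocks in the basis $(\Lambda,\Lambda_\perp)$. The first diagonal block of the inverse is $(\Sigma\otimes\Lambda^\top G_T\Lambda)^{-1}+o_p(1)$, and all other blocks are $O_p(1/\log T)$. In particular, $\sqrt T\hat J^{-1}\Rightarrow V$.

Lemma 3 and (9) show, jointly with these limits, that
$$\Psi_1:=(I_p\otimes\Lambda^\top)\Psi\Rightarrow(\Sigma\otimes G)^{1/2}\xi.$$
The other blocks of the inverse contribute $O_p(1/\sqrt{\log T})$ to (17). Therefore
$$T^{1/4}\operatorname{vec}(B^{\rm gls}-B)=(I_p\otimes\Lambda)(\Sigma\otimes\Lambda^\top G_T\Lambda)^{-1}\Psi_1+o_p(1)\Rightarrow V^{1/2}\xi.\tag{18}$$
For $r=0$, the first block is absent and the same argument gives the limit zero.

*Step 3.* By (16), $\tilde\theta_t+Y_t=\theta_t+u_t+O(\delta^2)$, where $u_t=Y_t-E[Y_t\mid\mathcal G_{t-1}]$. On the events under consideration, the conditional sixth moment of $u_t$ is at most $C$. Multiplying $u_t$ by the predictable indicator of this bound changes nothing on those events.

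By Burkholder's inequality, an average of $m$ consecutive $u_t$ then has second moment $O(m^{-1})$ and sixth moment $O(m^{-3})$. Also, $E|\theta_t-\theta_{t-i}|^2\le Cm/T$ for $i\le m$. With Lemma 2 and a union bound, we obtain
$$\frac1T\sum_t|\theta_t^\dagger-\theta_t|^2=O_p(T^{-1/2}),\qquad\max_t|\theta_t^\dagger-\theta_t|=o_p(1).$$

Since $\theta_t^\dagger$ is predictable, $X_t-\theta_t$ is the sum of $\mu_b(\theta_t^\dagger,\theta_t-\theta_t^\dagger)$ and a martingale difference with bounded conditional variance. By (16), the first term is at most $C(\varepsilon_b^2+|\theta_t^\dagger-\theta_t|^2)$. Using $E\varepsilon_b^2\le C/\ell$, every interval average of $X_t-\theta_t$ is thus $O_p(T^{-1/2})$. With $\mathbf W$ formed from $w^*$ as $\mathbf Z$ is from $z^*$,
$$\mathbf X=B\mathbf Z+\Lambda\mathbf W+O_p(T^{-1/2}).$$

The stacked matrix $(\mathbf Z^\top,\mathbf W^\top)^\top$ has $p+r$ rows and $p+d$ columns. It converges in distribution to a nondegenerate Gaussian matrix, which has full row rank almost surely. Consequently,
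$$B^{\rm ols}-B=\Lambda\,O_p(1)+O_p(T^{-1/2}).$$
The residual matrix is $\Lambda\mathbf W\{I-\mathbf Z^\top(\mathbf Z\mathbf Z^\top)^{-1}\mathbf Z\}+O_p(T^{-1/2})$. Its leading term has the same range as $\Lambda$, with $r$ singular values bounded away from zero in probability.

Let $\Pi$ project onto that range. The threshold $T^{-1/4}$ retains exactly $r$ singular values with probability tending to one. The standard perturbation bound for singular subspaces then gives $\hat\Pi-\Pi=O_p(T^{-1/2})$. Hence
$$\hat B-B=\Pi(B^{\rm gls}-B)+O_p(T^{-1/2}).$$
Part (a) follows from (18) and $\Pi\Lambda=\Lambda$. Part (b) follows because $a^\top\Pi=0$. ∎

### A.4 Variable selection – Proofs

#### Proof of Proposition 1

Let $m_t$ be the log-scale in the model without the autoregressive term, and put $d_t=\log\sigma_t-m_t$. Equation (2) becomes
$$d_t=\rho\{d_{t-1}-(m_t-m_{t-1})\}.$$
No stationary predictor is active in the scale, so the increments of $m_t$ are centred and independent, with variance $O(1/T)$. Therefore $E\sum_td_t^2=O(1)$.

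The second derivative of (7) with respect to $\log\sigma$ is at most $(1+1/k)/4$ in absolute value. Given all predictors, both Kullback–Leibler divergences between the two models are thus at most
$$D_T=\frac18\Big(1+\max_t\frac1{k_t}\Big)\sum_td_t^2=O_p(1).$$
For the two conditional laws $P,P'$, taken in either order, and any event $A$, the data processing inequality gives
$$P(A)\log\{1/P'(A)\}\le D_T+\log2.$$
The predictors have the same law in both models. If the probability of $A_T$ tends to zero in one model, its conditional probability in the other therefore tends to zero in probability. Bounded convergence completes the proof. ∎

#### Proof of Corollary 1

Uniform consistency is equivalent to consistency along every admissible parameter sequence. By Proposition 1, it suffices to treat $\rho=0$. The rescaling preserves supports and multiplies the scale coefficients by a fixed factor greater than $1/2$.

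For sufficiency, every bounded sequence $B_T$ has a convergent subsequence. Theorem 3 therefore shows that the error in the relevant row of $\hat B$ is uniformly $O_p(T^{-1/4})$, and uniformly $O_p(T^{-1/2})$ if $\lambda_i=0$. Under the stated conditions this error is $o_p(\beta_{\min})$, so thresholding succeeds.

For necessity, first let $\lambda_i\ne0$, and suppose $T^{1/4}\beta_{\min}\le c$ along a subsequence. Choose $H$ with $\lambda_i^\top H=(c,0,\dots,0)$. The matrices $B=0$ and $B=T^{-1/4}\Lambda H$ are admissible for large $T$ and have different supports in equation $i$. Their laws are contiguous by (12), so no rule selects consistently under both.

Now let $\lambda_i=0$, and suppose $T\beta_{\min}^2$ is bounded along a subsequence. Compare $B=0$ with the matrix whose only nonzero entry is $\beta_{i,1}=\beta_{\min}$, and reveal $w^*$. Since $\Gamma_{ii}\le1$, the Hellinger affinity of the two laws is at least
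$$E\prod_t\big(1-\beta_{\min}^2z_{1,t}^{*2}/8\big)_+.$$
This is bounded away from zero because $\max_t|z_{1,t}^*|=O_p(1)$. Again, no rule selects consistently under both laws. ∎
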